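# THE PRICE OF NONSMOOTHNESS IN GRADIENT-VARIATION REGRET FOR DECENTRALIZED ONLINE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ agents that minimize a sum of changing convex losses over a network with spectral gap $\rho$. Regret bounds that improve with the gradient variation $V_T$ are known here for smooth losses, although a single learner that sees its whole loss needs no smoothness. We determine what smoothness is worth in a network. For a class of graphs that includes cycles, paths and square grids, we find the high-dimensional minimax regret up to absolute constants, for every variation budget and every smoothness constant $L\in(0,\infty]$. On the cycle, nonsmooth convex losses have minimax regret $\Theta(N(T/\rho)^{3/8}V_T^{1/8})$ when $1\le V_T\le\rho T$. Over long horizons, smooth losses cost an additive $N(L/\rho)^{3/5}V_T^{1/5}$, where the previous bound was linear in $L$. Our algorithm sends one quantized vector per message. The lower bound allows arbitrary randomized algorithms, with messages exponentially long in the dimension. For strongly convex losses, regret logarithmic in $V_T$ is attainable without smoothness. Finally, we determine the optimal dependence on $L$ for a single learner with one gradient per round.

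## 1 INTRODUCTION

In decentralized online convex optimization (D-OCO), each agent of a network repeatedly chooses a decision, receives a private convex loss, and exchanges messages with its neighbors (Yan et al., 2012). Its regret is measured on the sum of all agents' losses. Wan et al. (2025) settled the worst-case rates up to logarithms. Anonymous (2026) then showed that slowly changing losses are easier. For $L$-smooth convex losses, that work obtains regret $\widetilde O(N\rho^{-3/4}\sqrt{V_T}+N\rho^{-1/2}(1+L))$ and proves that the first term is necessary.

This guarantee deteriorates linearly in $L$. It says nothing about hinge losses, absolute losses or exact penalties for private constraints. For a single learner, such losses can be handled by replacing gradient steps with proximal steps. An agent in a network also sees its whole loss, but it can transmit only a short message about it. The lower bounds of Wan et al. (2025) and Anonymous (2026) use only the travel time of information, so they cannot detect this obstacle. We therefore ask:

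> *How much can a network gain from slowly changing losses when they are poorly smooth or not smooth at all?*

| Losses | Earlier upper bound | This paper |
|---|---|---|
| Convex, nonsmooth, $V_T\le\rho T$ | $\widetilde O(N\rho^{-1/4}\sqrt T)$ | $\Theta(N(T/\rho)^{3/8}V_T^{1/8})$ |
| Convex, $L$-smooth, large $T$ | $\widetilde O(N\rho^{-3/4}\sqrt{V_T}+N\rho^{-1/2}L)$ | $\Theta(N\rho^{-3/4}\sqrt{V_T}+N(L/\rho)^{3/5}V_T^{1/5})$ |
| Strongly convex, nonsmooth | $\widetilde O(N\rho^{-1/2}\log T)$ | $O(N\rho^{-1/2}\log(2+\rho^{-1/2}V_T))$ |
| One learner, one gradient per round, large $T$ | $O(\sqrt{V_T}+L)$ | $\Theta(\sqrt{V_T}+L^{3/5}V_T^{1/5})$ |

Table 1: Regret for $V_T\ge1$, with the radius, Lipschitz constant and curvature held fixed. The first three rows concern the cycle. The earlier bounds are from Wan et al. (2025) in rows 1 and 3, Anonymous (2026) in row 2, and Chiang et al. (2012) in row 4.

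**Contributions.**

- Section 3 gives an optimistic proximal method for every connected graph and every $L\in(0,\infty]$. Its strongly convex guarantee does not depend on $L$.
- Section 4 matches the convex guarantee in all parameters at once. For a fixed network and nonsmooth losses with variation of order one, the optimal regret has order $T^{3/8}$. With unlimited messages it would be bounded.
- Section 5 treats learners that observe only the gradient at their decision. We find the minimax regret of one such learner and improve the variation bound of Anonymous (2026) under the same feedback as its algorithm.

### 1.1 Related Works

**Decentralized optimization.** Work on communication-efficient D-OCO, such as Yang et al. (2026), studies worst-case regret. For fixed objectives, Arjevani & Shamir (2015) proved round lower bounds under a span assumption, by splitting a chain of variables between two machines. They also suggested Moreau smoothing with acceleration as a matching method. Scaman et al. (2018) and Woodworth et al. (2018) developed the corresponding network and oracle theories. We use both ideas. Our lower bound combines the split chain with pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020). It forces the network to solve a new instance again and again while spending very little variation.

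**Optimistic and problem-dependent online learning.** Gradient-variation bounds originate with Chiang et al. (2012), and Rakhlin & Sridharan (2013) gave the general optimistic framework. Hsieh et al. (2022) handle delay by taking a longer step for prediction than for updating, a device we reuse. Proximal steps on a predicted function avoid smoothness for a single learner (see Bai et al., 2022). With gradient feedback, Zhao et al. (2025) cover Hölder-smooth losses, and their bound becomes $\sqrt T$ in the nonsmooth case. Madden et al. (2021) run an accelerated method on an outdated loss to track a moving minimizer. To our knowledge, the two mixed rates in Table 1 are new.

## 2 PRELIMINARIES

Norms are Euclidean, and $\Pi$ is the projection onto the decision set $\mathcal X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ on $\mathcal X$.

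There are $N\ge2$ agents on a known connected graph of diameter $D$, and the horizon satisfies $T\ge D$. In round $t$, agent $i$ plays $x_{t,i}\in\mathcal X$, observes the function $f_{t,i}$, and sends a $b$-bit message to each neighbor. Local computation is unrestricted. With $\bar f_t=N^{-1}\sum_jf_{t,j}$, define
$$\mathrm{Reg}_T(i)=N\max_{u\in\mathcal X}\sum_{t=1}^T\big(\bar f_t(x_{t,i})-\bar f_t(u)\big),\qquad V_T=\sum_{t=2}^T\frac1N\sum_{j=1}^N\operatorname{Lip}(f_{t,j}-f_{t-1,j})^2 .$$
Let $\mathrm{Reg}_T=\max_i\mathrm{Reg}_T(i)$. For smooth losses on a set with nonempty interior, $V_T$ equals the gradient variation of Anonymous (2026). Put $\delta_1=0$ and $\delta_t=\operatorname{Lip}(\bar f_t-\bar f_{t-1})$, so that $\sum_t\delta_t^2\le V_T$.

**Assumption 1.** *$\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and lies in the ball of radius $R$ about $0$.*

**Assumption 2.** *Every loss is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal X$, with $\alpha\ge0$. If $L<\infty$, its gradient exists, has norm at most $G$, and is $L$-Lipschitz on $\mathcal X$. The value $L=\infty$ imposes no further condition.*

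Given a budget $V\ge V_T$, we use the dimensionless parameters
$$n=T/D,\qquad \ell=LR/G,\qquad v=DV/G^2 .$$
The convex rate is
$$\Phi=\min\{\sqrt n,\ \Lambda+\sqrt v+P\},\tag{1}$$
where
$$\Lambda=\sqrt{\log_2(2+\min\{n,\ell\})},\qquad P=\min\{\ell^{3/5}v^{1/5},\ n^{3/8}v^{1/8}\}.$$
For $\ell=\infty$ we take $P=n^{3/8}v^{1/8}$. Note that $\Phi\ge1$.

**Averaging protocol.** Suppose each agent holds a vector of norm at most $\Gamma$. The agents round all coordinates to multiples of $\Gamma/(T\sqrt d)$, add the results along a breadth-first spanning tree, and broadcast the total. After $2D$ rounds they all hold the same vector, within $\Gamma/T$ of the average. Messages have $O(d\log(NdT))$ bits.

If the graph supports a gossip matrix with spectral gap $\rho$, then $D\lesssim\rho^{-1/2}\log N$. Indeed, that many accelerated gossip steps carry the indicator of any agent to a strictly positive vector (Anonymous, 2026, Equation (97)). On the cycle with its lazy random walk, $D\asymp\rho^{-1/2}$.

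## 3 A DECENTRALIZED OPTIMISTIC PROXIMAL METHOD

The agents cannot compute a proximal step on the global loss in one exchange. They approximate it by accelerated dual averaging (Nesterov, 2005; Tseng, 2008), smoothing their own losses first when necessary.

**Subroutine $\mathrm{Prox}(F,w,\eta,k)$.** Here $F=N^{-1}\sum_jF^j$, and $F^j$ is a nonnegative combination of agent $j$'s past losses with total weight $H$.

1. If $16\eta HL\le k^2$, set $\widetilde F^j=F^j$. Otherwise set
$$\widetilde F^j(x)=\min_{y\in\mathcal X}\Big\{F^j(y)+\frac{k^2}{32\eta}\|x-y\|^2\Big\}.$$
2. Let $p_0=q_0=w$, $a_s=\frac{2s}{k(k+1)}$ and $A_s=\sum_{r\le s}a_r$. For $s=1,\dots,k$, set $y_s=(A_{s-1}p_{s-1}+a_sq_{s-1})/A_s$. Obtain $g_s$ by applying the averaging protocol to the vectors $\nabla\widetilde F^j(y_s)$, with $\Gamma=HG$. Then set
$$q_s=\Pi\Big(w-\frac{4\eta}{1+3A_s}\sum_{r\le s}a_rg_r\Big),\qquad p_s=\frac{A_{s-1}p_{s-1}+a_sq_s}{A_s}.$$
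3. Return $(p_k,q_k)$.

One call takes $2Dk$ rounds, and every agent obtains the same output.

**Algorithm 1.** The inputs are integers $1=k_1\le k_2\le\cdots$ with $k_{z+1}\le2k_z$, and stepsizes $\eta_z>0$. Divide time into blocks $\mathcal I_z$ of length $H_z=4Dk_z$, cutting the last one off at $T$. Let $F_z=\sum_{t\in\mathcal I_z}\bar f_t$, and set $x(1)=x(2)=w(1)=w(2)=0$.

All agents play $x(z)$ throughout block $z$. During block $z+1$ they compute, in order,
$$\big(p(z),w(z+2)\big)=\mathrm{Prox}\big(F_z,\ w(z),\ \eta_z,\ k_z\big),$$
$$\big(x(z+2),\,\cdot\,\big)=\mathrm{Prox}\Big(\frac{H_{z+2}}{H_z}F_z,\ w(z+2),\ 4\eta_{z+2},\ k_z\Big).$$
The two calls take $H_z\le H_{z+1}$ rounds. Odd and even blocks form two interleaved learners, as in Weinberger & Ordentlich (2002).

### 3.1 Regret Guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha=0$, and let $V_T\le V$. Run Algorithm 1 with*
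$$\eta_z=\frac{R}{GD\Phi},\qquad k_z=\min\{2^{z-1},K\},\qquad K=\Big\lceil\min\Big\{\frac n{\Phi^2},\frac{2^{12}\ell}{\Phi}\Big\}\Big\rceil .$$
*Then $\mathrm{Reg}_T\lesssim NGRD\,\Phi$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha>0$ and any $L\le\infty$, and let $V_T\le V$. Run Algorithm 1 with*
$$z_0=\lceil1+v\rceil,\qquad k_z=\big\lceil\sqrt{z/z_0}\,\big\rceil,\qquad \eta_z^{-1}=\alpha D\Big(12+\frac16\sum_{s\le z}k_s\Big).$$
*Then*
$$\mathrm{Reg}_T\lesssim\frac{NG^2D}{\alpha}\log(2+v).$$

Anonymous (2026, Theorem 4) proves a lower bound of order $NG^2D\alpha^{-1}\log(2+V_T/G^2)$ for quadratic losses on the cycle, with $G=\alpha R$. Theorem 2 attains it for nonsmooth losses, apart from the factor $D$ inside the logarithm. Appendix F removes the need to know $V$ in both theorems.

### 3.2 Proof Sketch

Consider convex losses and blocks of length about $KD$, and measure regret in units of $NGRD$. Predicting a block from an earlier one costs $K^{3/2}\sqrt v$. Longer blocks, however, allow better proximal steps. After $K$ averaging steps, the inexactness costs $\ell/K$ without smoothing and $\sqrt{n/K}$ with it. Balancing
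$$K^{3/2}\sqrt v+\min\{\ell/K,\sqrt{n/K}\}$$
gives $\sqrt v+P$. The short initial blocks contribute $\Lambda$.

With strong convexity, the cost of each block is divided by the elapsed time. Slowly growing blocks then make the total smoothing error summable.

## 4 LOWER BOUNDS

Call a graph *balanced* if it has two sets of at least $N/4$ agents at distance at least $D/4$ from each other. Cycles, paths, square grids, stars and complete graphs are balanced.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the graph be balanced, $L\in(0,\infty]$, $V\ge0$, $b\ge1$ and $d\ge Cn^3\log(NTb)$. Let $\mathcal X$ be the ball of radius $R$. For every randomized algorithm and every agent $i$, some fixed loss sequence satisfies Assumption 2 with $\alpha=0$, has $V_T\le V$, and forces*
$$\mathbb E\,\mathrm{Reg}_T(i)\gtrsim NGRD\,\Phi .$$

Together, Theorems 1 and 3 show that **the minimax regret on the ball is $\Theta(NGRD\,\Phi)$ on every balanced graph**, provided that
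$$C\,d\log(NdT)\le b\le\frac{\exp(d/(Cn^3))}{NT}$$
for a sufficiently large absolute constant $C$. For fixed $N$ and $T$, exponentially long messages are thus no more useful than one quantized vector.

The hard sequence has a strong component that never changes, and so uses none of the variation budget. It encodes exponentially many pointer chains. A weak, slowly changing component selects a new chain in each epoch. To benefit from the weak component without being penalized by the strong one, an agent must know where that chain ends. Finding the end takes many trips across the network.

Some restriction on $b$ is necessary. If agents can transmit whole functions, regret $O(NGRD(1+\sqrt v))$ is attainable even for $L=\infty$ (Appendix B).

## 5 APPLICATIONS

The tradeoff between acceleration and outdated information also governs learning with gradient feedback.

**One learner.** Suppose a single learner observes only $\nabla f_t(x_t)$ at its decision $x_t$. Use the notation of Section 2 with $N=D=1$.

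**Theorem 4.** *Under Assumptions 1 and 2 with $\alpha=0$, $L<\infty$ and a known budget $V\ge V_T$, a deterministic algorithm has regret*
$$O\Big(GR\min\big\{\sqrt T,\ 1+\ell^{1/3}+\sqrt v+\ell^{3/5}v^{1/5}\big\}\Big).$$
*On the ball in dimension $d\ge CT^5$, every randomized algorithm has worst-case expected regret of at least this order.*

The classical rate in these units is $1+\ell+\sqrt v$ (Chiang et al., 2012). Since $\ell^{3/5}v^{1/5}\le\max\{\ell,\sqrt v\}$, the new rate is never worse. It is polynomially better when $\ell$ dominates.

**Networks with gradient feedback.** The same improvement holds when each agent evaluates one gradient per round, at its own decision, and messages are real vectors.

**Corollary 5.** *In this model, under the assumptions of Theorem 4, every connected graph admits an algorithm with*
$$\mathrm{Reg}_T\lesssim NGRD\big(1+\ell^{1/3}+\sqrt v+\ell^{3/5}v^{1/5}\big).$$

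## 6 CONCLUSION

Limited messages make smoothness valuable even to agents that know their own losses completely. Equation (1) gives its value for convex losses, while logarithmic variation bounds for strongly convex losses do not need it. Our lower bounds require high dimension, and Theorem 3 also requires a balanced graph. We have not determined the rate in fixed dimension or on every graph.

## A AUXILIARY RESULTS

Let $\bar R\le2R$ be the diameter of $\mathcal X$. We use the standard properties of the Moreau envelope
$$f^\gamma(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac{\|x-y\|^2}{2\gamma}\Big\}$$
of a convex $\Gamma$-Lipschitz function. It is convex and $1/\gamma$-smooth, and its gradient is $(x-y)/\gamma$ for the minimizer $y$. On $\mathcal X$ it satisfies $\|\nabla f^\gamma\|\le\Gamma$ and $f-\gamma\Gamma^2/2\le f^\gamma\le f$. The same holds with $\mathbb R^d$ in place of $\mathcal X$.

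### A.1 Approximate proximal steps

**Lemma 1.** *If $(p,q)=\mathrm{Prox}(F,w,\eta,k)$, then for every $u\in\mathcal X$,*
$$F(p)-F(u)\le\frac{\|u-w\|^2-\|u-q\|^2-\frac34\|p-w\|^2}{2\eta}+\varepsilon,\tag{2}$$
*where*
$$\varepsilon=\frac{8\eta H^2G^2}{k^2}\mathbf 1\{16\eta HL>k^2\}+\frac{2HG\bar R}{T}.$$

*Proof.* In both branches, $\widetilde F=N^{-1}\sum_j\widetilde F^j$ is convex and $k^2/(16\eta)$-smooth. Let $l_s$ be its linearization at $y_s$, and let $\hat l_s$ be the same expression with $g_s$ in place of the gradient. On $\mathcal X$ we have $|l_s-\hat l_s|\le\xi:=HG\bar R/T$. Put
$$Q(x)=\frac{3\|x-w\|^2}{8\eta},\qquad \Psi_s(x)=\frac{\|x-w\|^2}{8\eta}+\sum_{r\le s}a_r\big(\hat l_r(x)+Q(x)\big).$$
The function $\Psi_s$ is $(1+3A_s)/(4\eta)$-strongly convex, and $q_s$ minimizes it over $\mathcal X$. Hence
$$\Psi_s(q_s)\ge\Psi_{s-1}(q_{s-1})+\frac{\|q_s-q_{s-1}\|^2}{8\eta}+a_s(\hat l_s+Q)(q_s).$$
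Also $p_s-y_s=(a_s/A_s)(q_s-q_{s-1})$ and $a_s^2/A_s\le4/k^2$. Smoothness and convexity therefore give
$$A_s(\widetilde F+Q)(p_s)\le A_{s-1}(\widetilde F+Q)(p_{s-1})+a_s(l_s+Q)(q_s)+\frac{\|q_s-q_{s-1}\|^2}{8\eta}.$$
By induction, $A_s(\widetilde F+Q)(p_s)\le\Psi_s(q_s)+A_s\xi$. Since $A_k=1$,
$$\Psi_k(q_k)+\frac{\|u-q_k\|^2}{2\eta}\le\Psi_k(u)\le\widetilde F(u)+\frac{\|u-w\|^2}{2\eta}+\xi .$$
This proves (2) for $\widetilde F$ with error $2\xi$. If smoothing was used, passing to $F$ adds at most $\gamma H^2G^2/2$, where $\gamma=16\eta/k^2$. ∎

### A.2 Regret decomposition

Let $Z$ be the number of blocks, and let $\chi_z=\mathbf 1\{k_z<2^{12}\eta_zLD\}$.

**Lemma 2.** *Suppose $\alpha\eta_zH_z\le2$ and $\eta_{z+2}^{-1}\le\eta_z^{-1}+\alpha H_z/4$ for all $z$. There are $\nu_z\ge0$ with $\sum_z\nu_z\le3v$ such that*
$$\frac{\mathrm{Reg}_T}{N}\lesssim GD\bar R+\sum_{z=1}^2\Big(\frac{\bar R^2}{\eta_z}+\eta_zG^2D^2\Big)+G^2D^2\sum_{z=3}^Z\eta_z\Big(\chi_z+\min\{k_z^2,k_z^3\nu_z\}\Big).\tag{3}$$

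*Proof.* Because $k_{z-2}\ge k_z/4$, the calls that produce $p(z)$ and $x(z)$ both satisfy (2) with error at most
$$\varepsilon_z=2^{13}\eta_zG^2D^2\chi_z+2H_zG\bar R/T .$$
Within a block, abbreviate $w=w(z)$ and $\eta=\eta_z$.

*Prediction.* For $z\ge3$, let
$$\Delta_z=H_z\max\{\operatorname{Lip}(\bar f_t-\bar f_s):t\in\mathcal I_z,\ s\in\mathcal I_{z-2}\}.$$
For $t\in\mathcal I_z$, the function $H_z\bar f_t-(H_z/H_{z-2})F_{z-2}$ is $\Delta_z$-Lipschitz. By (2) with stepsize $4\eta$, every $y\in\mathcal X$ satisfies
$$H_z\big(\bar f_t(x(z))-\bar f_t(y)\big)\le\frac{\|y-w\|^2-\frac34\|x(z)-w\|^2}{8\eta}+\Delta_z\big(\|y-w\|+\|x(z)-w\|\big)+\varepsilon_z .$$
Apply Young's inequality and sum over the at most $H_z$ rounds of the block:
$$F_z(x(z))-F_z(y)\le\frac{\|y-w\|^2}{4\eta}+5\eta\Delta_z^2+\varepsilon_z.\tag{4}$$
For $z\le2$ we have $x(z)=w$, so (4) holds with $\Delta_z=H_zG\le8DG$.

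*Update.* For $z<Z$, write $p=p(z)$, $w'=w(z+2)$ and $\mu=\alpha H_z$. These points are well defined even if the game ends before they are computed. Strong convexity gives
$$F_z(p)-F_z(u)\le2\Big[F_z(p)-F_z\Big(\frac{u+p}2\Big)\Big]-\frac\mu4\|u-p\|^2 .$$
The right side of (2) is affine in $u$. Applying (2) at $(u+p)/2$ therefore yields
$$F_z(p)-F_z(u)\le\frac{\|u-w\|^2-\|u-w'\|^2}{2\eta}-\frac{\|p-w\|^2}{4\eta}+2\varepsilon_z-\frac{\|p-w'\|^2}{2\eta}-\frac\mu4\|u-p\|^2 .$$
Since $\eta\mu\le2$, the last two terms sum to at most $-\frac\mu8\|u-w'\|^2$. Adding (4) with $y=p$ gives
$$F_z(x(z))-F_z(u)\le\frac{\|u-w(z)\|^2}{2\eta_z}-\frac{\|u-w(z+2)\|^2}{2\eta_{z+2}}+5\eta_z\Delta_z^2+3\varepsilon_z .$$

*Summation.* For $z=Z$, use (4) with $y=u$. The distance terms then telescope along odd and even blocks. The rounding errors total $O(GD\bar R)$, since $\sum_{z\le Z}H_z\le3T+4D$.

For $z\ge3$, let $\nu_z=(D/G^2)\sum_t\delta_t^2$, where $t$ ranges over blocks $z-2$, $z-1$ and $z$. Then $\sum_z\nu_z\le3v$. The Lipschitz bound and the Cauchy–Schwarz inequality give
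$$\Delta_z^2\le\min\{4G^2H_z^2,\ 3H_z^3G^2\nu_z/D\}\lesssim G^2D^2\min\{k_z^2,k_z^3\nu_z\}.$$
This proves (3). ∎

The proof applies equally to any prefix of the run whose variation is at most $V$.

## B PROOF DETAILS FOR THEOREM 1

Lemma 2 gives
$$\frac{\mathrm{Reg}_T}{NGRD}\lesssim\Phi+\frac1\Phi\sum_{z=3}^Z\Big(\chi_z+\min\{k_z^2,k_z^3\nu_z\}\Big),$$
so it suffices to bound the sum by $O(\Phi^2)$. If $\Phi=\sqrt n$, then $K=1$ and the sum is at most $2Z\lesssim n$. Assume therefore that $\Phi=\Lambda+\sqrt v+P$.

At most $1+\log_2K\lesssim\Lambda^2$ blocks have $k_z<K$. Consider the remaining blocks. If $K\ge2^{12}\ell/\Phi=2^{12}\eta_zLD$, they all have $\chi_z=0$. Otherwise $K\ge n/\Phi^2$, so there are at most $\Phi^2+1$ of them. Thus $\sum_z\chi_z\lesssim\Phi^2$.

Finally, $\Phi\ge P$ means that $\Phi^8\ge n^3v$ or $\Phi^5\ge\ell^3v$. Hence
$$\sum_zk_z^3\nu_z\le3K^3v\lesssim v+v\min\Big\{\frac{n^3}{\Phi^6},\frac{\ell^3}{\Phi^3}\Big\}\lesssim\Phi^2 .\qquad∎$$

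**Unlimited messages.** If agents can transmit functions, they can compute the exact proximal point of $F$ in $2D$ rounds. It satisfies (2) with $p=q$ and $\varepsilon=0$, so (3) holds without the terms $\chi_z$. Taking $k_z=1$ and $\eta_z=R/(GD\sqrt{1+v})$ gives the bound stated at the end of Section 4.

## C PROOF DETAILS FOR THEOREM 2

Strong convexity at the midpoint of $x,y\in\mathcal X$ gives $\frac\alpha8\|x-y\|^2\le\frac G2\|x-y\|$. Hence $\bar R\le4G/\alpha$.

Let $\tau_z=\sum_{s\le z}k_s$. The sequence $k_z$ starts at $1$ and increases by at most $1$ per step, so $\tau_z\ge k_z^2/2$. Therefore
$$\eta_z^{-1}\ge\alpha D(12+k_z^2/12)\ge2\alpha Dk_z,\qquad \eta_{z+2}^{-1}-\eta_z^{-1}=\frac{\alpha D(k_{z+1}+k_{z+2})}6\le\alpha Dk_z .$$
These are the conditions of Lemma 2. Using only $\chi_z\le1$, we obtain
$$\mathrm{Reg}_T\lesssim\frac{NG^2D}\alpha\Big(1+\sum_{z=3}^Z\frac{1+\min\{k_z^2,k_z^3\nu_z\}}{\tau_z}\Big).$$
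For $z\le z_0$ we have $k_z=1$ and $\tau_z=z$, so these terms contribute $O(\log(2+v))$. For $z>z_0$ we have $k_z\asymp\sqrt{z/z_0}$ and $\tau_z\asymp zk_z$. Up to a constant, these terms contribute at most
$$\sum_{z>z_0}\frac{\sqrt{z_0}}{z^{3/2}}+\sum_z\frac{\nu_z}{z_0}\le2+3 .\qquad∎$$

## D PROOF DETAILS FOR LOWER BOUNDS

Let $S_A$ and $S_B$ be the two sets that make the graph balanced. All other agents receive zero losses. Put $h=\lceil D/8\rceil$. No agent is within distance $h-1$ of both sets.

Each construction below is random, and every realization obeys the assumptions and the budget. A lower bound on the expected regret therefore yields a fixed hard sequence.

We use two building blocks.

**Penalties.** For a nonempty closed convex set $\mathcal C$, let
$$\psi_{g,\mathcal C}(x)=\min_{y\in\mathbb R^d}\Big\{g\operatorname{dist}(y,\mathcal C)+\frac L4\|x-y\|^2\Big\}.$$
For $L=\infty$, let $\psi_{g,\mathcal C}=g\operatorname{dist}(\cdot,\mathcal C)$. This function is nonnegative, convex, $g$-Lipschitz and $L/2$-smooth, and it vanishes on $\mathcal C$. If $\operatorname{dist}(x,\mathcal C)\ge s>0$, every $y$ is at least $s/2$ away from $x$ or from $\mathcal C$. Thus
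$$\psi_{g,\mathcal C}(x)\ge\min\{gs/2,\ Ls^2/16\}.\tag{5}$$

**Ramps.** Take $m$ consecutive epochs of $E$ rounds. In round $s$ of an epoch, multiply that epoch's $g$-Lipschitz function by
$$c_s=\min\{s,E+1-s\}/E .$$
After the last epoch, use the zero function. We have $c_s\le1$ and $\sum_sc_s\ge E/4$. There are at most $mE$ changes, and each is $2g/E$-Lipschitz. The variation is therefore at most $V$ when
$$g=\tfrac12\min\{G,\sqrt{VE/m}\}.\tag{6}$$

### D.1 The term caused by delay

This step is the argument of Anonymous (2026, Theorem 3). One of the two sets, say $S$, is at distance at least $h$ from agent $i$. Let $x^{(1)}$ denote the first coordinate of $x$.

First give $S$ the fixed loss $\pm Gx^{(1)}$ with a random sign. The first $h$ decisions of agent $i$ are independent of the sign, and instantaneous regret is always nonnegative. The expected regret is at least $NGRh/4$.

Next give $S$ ramped losses $\pm gx^{(1)}$, with $E=h$, $m=\lfloor T/h\rfloor$ and $g$ as in (6). Use an independent sign in each epoch. The agent's expected loss is zero. By Khintchine's inequality, the best comparator gains $\gtrsim NRgE\sqrt m$ in expectation. The better of the two constructions gives
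$$\mathbb E\,\mathrm{Reg}_T(i)\gtrsim NGRD\min\{\sqrt n,\ 1+\sqrt v\}.\tag{7}$$

### D.2 Pointer chasing after a preliminary conversation

The agents may talk for a long time before a chain is selected. The following form of the standard pointer-chasing argument allows for this.

**Lemma 3.** *Let $\pi_1,\dots,\pi_K$ be independent uniformly random maps from $[M]$ to $[M]$. Alice and Bob have independent finite-valued inputs, which contain the odd and the even maps respectively. They run a deterministic protocol with any number of exchanges. Then an independent uniform $a_0\in[M]$ is announced, and they make $K-1$ further simultaneous exchanges.*

*Let $a_k=\pi_k(a_{k-1})$. Suppose the whole transcript has entropy at most $\beta$ nats and determines a set $\mathcal L\subseteq[M]$ of size at most $s$. Then*
$$\Pr(a_K\in\mathcal L)\le\frac sM+K\kappa,\qquad\kappa=\sqrt{\frac{\beta+K\ln M}{2M}} .$$

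*Proof.* Write $\operatorname{tv}(X\mid Y)$ for the total variation distance between the law of $X$ given $Y$ and the uniform law on $[M]$.

Let $Y$ have entropy at most $\beta+K\ln M$. The values $\pi_k(a)$ are independent, so $\sum_aI(\pi_k(a);Y)\le I(\pi_k;Y)\le\beta+K\ln M$. The inequalities of Pinsker and Jensen give
$$\frac1M\sum_a\mathbb E\operatorname{tv}(\pi_k(a)\mid Y)\le\kappa.\tag{8}$$

For $0\le j<K$, let $Y_j$ consist of $a_0,\dots,a_j$ and the transcript through the $j$th exchange after the announcement. Apart from $a_0$, each item in $Y_j$ is a function of earlier items and one party's input. The two inputs therefore remain independent given $Y_j$.

We show by induction that $\mathbb E\operatorname{tv}(a_{j+1}\mid Y_j)\le(j+1)\kappa$. For $j=0$, this is (8) applied to the preliminary transcript, because $a_0$ is uniform and independent of the inputs.

For $j\ge1$, suppose without loss of generality that Alice owns $\pi_j$. Let $m_A$ and $m_B$ be the messages of exchange $j$. Given $Y_{j-1}$, the pairs $(m_A,a_j)$ and $(m_B,\pi_{j+1})$ are independent. Thus
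$$\mathbb E\operatorname{tv}(a_{j+1}\mid Y_j)=\mathbb E\sum_a\Pr(a_j=a\mid Y_{j-1})\operatorname{tv}\big(\pi_{j+1}(a)\mid Y_{j-1},m_B\big).$$
The distances lie in $[0,1]$. Replacing the weights by $1/M$ therefore changes the expression by at most $\mathbb E\operatorname{tv}(a_j\mid Y_{j-1})\le j\kappa$. Now (8) completes the induction.

The lemma follows because $Y_{K-1}$ determines $\mathcal L$. ∎

### D.3 Encoding the chains in convex sets

Take $m$ chains with lengths $K_1,\dots,K_m\ge2$ satisfying $mK_e\le16n$. Each chain has its own independent maps and starting pointer. Put
$$r=R/\sqrt{2m},\qquad\epsilon=1/\lceil1024n\rceil,\qquad M=(NTb)^{C_0},$$
where $C_0$ is a sufficiently large absolute integer.

Fix unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^{d_0}$ whose pairwise inner products have absolute value at most $\epsilon$. Hoeffding's inequality for random sign vectors shows that $d_0=\lceil8\epsilon^{-2}\ln M\rceil$ suffices. Give chain $e$ its own $K_e+1$ groups of $d_0$ coordinates. This uses $O(n^3\log(NTb))$ coordinates in total.

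Consider one chain and omit its index. Write $x^0,\dots,x^K$ for its coordinate groups, and define
$$y_0(x,a)=\langle x^0,\omega_a\rangle,\qquad y_k(x,a)=\sqrt K\langle x^k,\omega_a\rangle\quad(1\le k\le K).$$
Link $k$ imposes the constraints
$$y_{k-1}(x,a)-y_k(x,\pi_k(a))\le2\epsilon r\qquad\text{for all }a\in[M].\tag{9}$$
Let $\mathcal C_A$ be the set defined by the odd links of all chains, and let $\mathcal C_B$ be the set defined by the even links. Neither depends on the starting pointers. Chain $e$ also defines the half-space
$$\mathcal C_e=\{x:y_0(x,a_0)\ge r\}.$$

Define $u$ on each chain by $u^0=r\omega_{a_0}$ and $u^k=rK^{-1/2}\omega_{a_k}$ for $k\ge1$, and set any unused coordinates to zero. Then $\|u\|^2=2mr^2=R^2$. At $u$, the left side of (9) is zero for $a=a_{k-1}$ and at most $2\epsilon r$ otherwise. So $u$ belongs to $\mathcal C_A$, $\mathcal C_B$ and every $\mathcal C_e$.

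**Lemma 4.** *Suppose that the losses of $S_A$ depend only on the odd maps and the starting pointers, and those of $S_B$ only on the even maps. Suppose that no loss up to round $t_0$ depends on the starting pointer of chain $e$, and that $t_0+(K_e-1)h\le T$. Fix $t$ with $t_0<t\le t_0+(K_e-1)h$. With probability at least $1/2$, the point $x=x_{t,i}$ satisfies*
$$\operatorname{dist}(x,\mathcal C_e)\ge\frac r4\qquad\text{or}\qquad\max\{\operatorname{dist}(x,\mathcal C_A),\operatorname{dist}(x,\mathcal C_B)\}\ge\frac r{16K_e}.\tag{10}$$

*Proof.* Write $K=K_e$ and $\mathcal L(x)=\{a:y_K(x,a)>r/4\}$.

*The list is short.* Let $s=|\mathcal L(x)|$. The Cauchy–Schwarz inequality gives
$$\frac{s^2r^2}{16K}\le R^2\Big\|\sum_{a\in\mathcal L(x)}\omega_a\Big\|^2\le R^2(s+\epsilon s^2).$$
Since $r^2/(16KR^2)=1/(32mK)\ge2\epsilon$, we get $s\le1/\epsilon$.

*The list is likely to miss $a_K$.* Condition on the algorithm's randomness and on all other starting pointers. Give Alice the odd maps of all chains and Bob the even maps. They simulate the first $t_0$ rounds one at a time, announcing every network message.

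After $a_0$ is announced, one simultaneous exchange simulates $h$ rounds. Indeed, given all earlier messages, an agent's decisions and messages in the next $h$ rounds depend only on the losses of agents within distance $h-1$. Alice can therefore compute them for every agent within distance $h-1$ of $S_A$, and Bob can compute them for all other agents. The party responsible for $i$ also announces $\mathcal L(x_{t,i})$.

The transcript has entropy at most $N^2Tb+\epsilon^{-1}\ln(M+1)$. Both $K$ and $1/\epsilon$ are $O(T)$. For large enough $C_0$, Lemma 3 gives $\Pr(a_K\in\mathcal L(x_{t,i}))\le1/2$.

*Missing $a_K$ implies (10).* Add the left sides of (9), at $a=a_{k-1}$, over the odd links. Each coordinate group occurs at most once, so the resulting linear form has norm at most $\sqrt{K(K+1)}\le2K$. The same holds for the even links. Comparing $x$ with its projections onto $\mathcal C_A$ and $\mathcal C_B$ gives
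$$y_0(x,a_0)-y_K(x,a_K)\le2\epsilon rK+2K\big(\operatorname{dist}(x,\mathcal C_A)+\operatorname{dist}(x,\mathcal C_B)\big).$$
If $a_K\notin\mathcal L(x)$ and $\operatorname{dist}(x,\mathcal C_e)<r/4$, the left side exceeds $r/2$. Since $2\epsilon K\le1/4$, the second alternative in (10) follows. ∎

### D.4 Proof of Theorem 3

In both constructions below, all losses are nonnegative and vanish at $u$. Regret thus equals cumulative loss.

**The term $P$.** Fix an integer $K$ with $2\le K\le n+1$. Let $E=(K-1)h$, $m=\lfloor T/E\rfloor$ and $K_e=K$. Then $E\asymp KD$, $m\asymp n/K$ and $mK\le16n$.

Agents in $S_B$ always receive $\psi_{G/2,\mathcal C_B}$. In round $s$ of epoch $e$, agents in $S_A$ receive
$$\psi_{G/2,\mathcal C_A}+c_s\psi_{g,\mathcal C_e},$$
with $g$ as in (6). After the last epoch they receive only the first term. These losses satisfy Assumption 2, and $V_T\le V$.

Apply Lemma 4 with $t_0=(e-1)E$, and then (5). Summing over rounds gives
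$$\mathbb E\,\mathrm{Reg}_T(i)\gtrsim NmE\min\Big\{gr,\frac{Gr}K,\frac{Lr^2}{K^2}\Big\}\gtrsim NGRD\min\Big\{K^{3/2}\sqrt v,\ \sqrt{\frac nK},\ \frac\ell K\Big\}.\tag{11}$$

Suppose $P\ge\max\{1,\sqrt v\}$, and let
$$K_*=(P/\sqrt v)^{2/3}=\min\{\ell^{2/5}v^{-1/5},(n/v)^{1/4}\}\ge1 .$$
At $K=K_*$, all three entries of the last minimum in (11) are at least $P$. In particular, $K_*\le n$. Choosing $K=\lfloor K_*\rfloor+1$ gives expected regret $\gtrsim NGRD\,P$.

If instead $P<\max\{1,\sqrt v\}$, then (7) already gives expected regret $\gtrsim NGRD\min\{\sqrt n,P\}$.

**The term $\Lambda$.** If $\min\{n,\ell\}<4$, then $\Lambda$ is bounded and (7) suffices. Otherwise let $m=\lfloor\frac12\log_2\min\{n,\ell\}\rfloor$ and $K_e=2^e+1$. Then $mK_e\le4^m\le n$ and $2^mh\le T$.

In every round, give $S_B$ the loss $\psi_{G/2,\mathcal C_B}$. Give $S_A$ the loss $\psi_{G/2,\mathcal C}$, where $\mathcal C=\mathcal C_A\cap\mathcal C_1\cap\dots\cap\mathcal C_m$. This sequence has $V_T=0$.

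For $2^{e-1}h<t\le2^eh$, apply Lemma 4 to chain $e$ with $t_0=0$. The expected global loss in round $t$ is
$$\gtrsim N\min\{Gr/K_e,\ Lr^2/K_e^2\}\gtrsim NGr/K_e,$$
where the last step uses $\ell\ge4^m\gtrsim\sqrt m\,K_e$. Summing over these disjoint intervals gives expected regret $\gtrsim NGrhm\asymp NGRD\,\Lambda$.

**Combining the bounds.** We have
$$\Phi\le\Lambda+\min\{\sqrt n,\sqrt v\}+\min\{\sqrt n,P\}.$$
One of the constructions therefore forces expected regret $\gtrsim NGRD\,\Phi$. ∎

## E PROOF DETAILS FOR APPLICATIONS

### E.1 The upper bound in Theorem 4

Online gradient descent achieves regret $GR\sqrt T$, so we prove the other branch. We use an accelerated method on a regularized loss whose center moves slowly. Moving proximal centers are familiar from Catalyst (Lin et al., 2015).

Fix an integer $K\ge2$, and let $\theta=1/K$ and $\mu=2L/K^2+\sqrt{KV}/R$. For the first $K$ rounds, run online gradient descent from $0$ with stepsize $R/(G\sqrt K)$. Its regret is at most $GR\sqrt K$, which also covers the case $T\le K$. Let $p_K=q_K=w_{K+1}$ be the average of its decisions. For $t>K$, play
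$$x_t=(1-\theta)p_{t-1}+\theta q_{t-1}$$
and update
$$q_t=\Pi\Big((1-\theta)q_{t-1}+\theta w_t-\frac\theta\mu\nabla f_t(x_t)\Big),$$
$$p_t=(1-\theta)p_{t-1}+\theta q_t,\qquad w_{t+1}=w_t+\frac\theta{15}(q_t-w_t).$$
Let $\phi_t=f_t+\frac\mu2\|\cdot-w_t\|^2$, with minimizer $x_t^*$ and minimum $\phi_t^*$ over $\mathcal X$. Sums below run over $t>K$.

*One step.* The point $q_t$ minimizes over $\mathcal X$ the $\mu$-strongly convex function
$$q\mapsto\theta\langle\nabla f_t(x_t),q\rangle+\frac{\theta\mu}2\|q-w_t\|^2+\frac{(1-\theta)\mu}2\|q-q_{t-1}\|^2 .$$
Let $l_t$ be the linearization of $f_t$ at $x_t$. Since $p_t-x_t=\theta(q_t-q_{t-1})$ and $L\theta^2\le(1-\theta)\mu$,
$$f_t(p_t)\le(1-\theta)f_t(p_{t-1})+\theta l_t(q_t)+\frac{(1-\theta)\mu}2\|q_t-q_{t-1}\|^2 .$$
Convexity of the regularizer and optimality of $q_t$ then give, for all $u\in\mathcal X$,
$$\phi_t(p_t)-\phi_t(u)+\frac\mu2\|u-q_t\|^2\le(1-\theta)\Big[\phi_t(p_{t-1})-\phi_t(u)+\frac\mu2\|u-q_{t-1}\|^2\Big].\tag{12}$$

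*Tracking the minimizer.* Define
$$\mathcal E_t=\phi_t(p_{t-1})-\phi_t^*+\frac\mu2\|q_{t-1}-x_t^*\|^2,\qquad a_t=\phi_t(p_t)-\phi_t^*,\qquad b_t=\frac\mu2\|q_t-x_t^*\|^2 .$$
By (12), $a_t+b_t\le(1-\theta)\mathcal E_t$. For $t<T$, put
$$\sigma_t=\operatorname{Lip}(\phi_{t+1}-\phi_t)\le\delta_{t+1}+\frac{\theta\mu}{15}\|q_t-w_t\|,\qquad S=\sum_{t<T}\frac{\sigma_t^2}\mu .$$
Strong convexity gives $\|x_{t+1}^*-x_t^*\|\le\sigma_t/\mu$ and $\|p_t-x_t^*\|\le\sqrt{2a_t/\mu}$. Hence
$$\phi_{t+1}(p_t)-\phi_{t+1}^*\le a_t+\sigma_t\sqrt{2a_t/\mu}+\sigma_t^2/\mu,\tag{13}$$
$$\frac\mu2\|q_t-x_{t+1}^*\|^2\le b_t+\sigma_t\sqrt{2b_t/\mu}+\sigma_t^2/(2\mu).$$
Adding these and applying Young's inequality gives $\mathcal E_{t+1}\le(1-\theta/2)\mathcal E_t+3K\sigma_t^2/\mu$. Consequently,
$$\sum_t\mathcal E_t\le2K\mathcal E_{K+1}+6K^2S.\tag{14}$$
The right side of (13) is at most $a_t+\theta\mathcal E_t+K\sigma_t^2/\mu$, so also
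$$\sum_t\big(\phi_t(p_{t-1})-\phi_t(p_t)\big)\le\mathcal E_{K+1}+\theta\sum_t\mathcal E_t+KS.\tag{15}$$

*The played point.* Let $y=(1-\theta)p_{t-1}+\theta x_t^*$ and $y'=y-\frac\theta2(q_{t-1}-x_t^*)$. We can write $p_{t-1}=(1-\theta)p'+\theta q_{t-1}$ with $p'\in\mathcal X$. Thus
$$y'=(1-\theta)^2p'+\theta(\tfrac12-\theta)q_{t-1}+\tfrac{3\theta}2x_t^*\in\mathcal X .$$
Since $y=\frac13x_t+\frac23y'$ and $(L+\mu)\theta^2\le\mu$, smoothness gives
$$\tfrac13\phi_t(x_t)+\tfrac23\phi_t(y')\le\phi_t(y)+\frac\mu4\|q_{t-1}-x_t^*\|^2 .$$
Now $\phi_t(y')\ge\phi_t^*$ and $\phi_t(y)\le\phi_t(p_{t-1})$. It follows that
$$f_t(x_t)\le\phi_t(x_t)\le\phi_t^*+3\mathcal E_t\le\phi_t(p_t)+3\mathcal E_t.\tag{16}$$

*Regret.* Multiply (12) by $K$ and use (16):
$$f_t(x_t)-f_t(u)\le3\mathcal E_t+\frac\mu2\big(\|u-w_t\|^2-\|u-q_t\|^2\big)+(K-1)\Big[\phi_t(p_{t-1})-\phi_t(p_t)+\frac\mu2\|u-q_{t-1}\|^2-\frac\mu2\|u-q_t\|^2\Big].$$
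The update of $w_t$ gives the identity
$$\|u-w_t\|^2-\|u-q_t\|^2=15K\big(\|u-w_t\|^2-\|u-w_{t+1}\|^2\big)-\Big(1-\frac\theta{15}\Big)\|q_t-w_t\|^2 .$$
Summing, and using (14) and (15), bounds the regret after round $K$ by
$$9K\mathcal E_{K+1}+25K^2S+32K\mu R^2-\frac\mu4\sum_t\|q_t-w_t\|^2 .$$
Here $25K^2S\le50K^2V/\mu+\frac{2\mu}9\sum_t\|q_t-w_t\|^2$, and the negative term absorbs the last sum.

The function $f_{K+1}$ differs from the average of $f_1,\dots,f_K$ by a $\sqrt{KV}$-Lipschitz function. The guarantee for the first $K$ rounds and Jensen's inequality therefore give
$$\mathcal E_{K+1}\le GR/\sqrt K+2R\sqrt{KV}+2\mu R^2 .$$
Substituting $\mu$, the total regret is $\lesssim GR(\sqrt K+\ell/K+K^{3/2}\sqrt v)$. The choice $K=1+\lceil\min\{\ell^{2/3},\ell^{2/5}v^{-1/5}\}\rceil$ proves the upper bound. ∎

### E.2 The lower bound in Theorem 4

We combine the ramps of Appendix D with the standard smoothed Nemirovski function (see Woodworth et al., 2018).

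*Construction.* Take $m$ epochs of $E=K$ rounds, with $mK\le T$. Draw uniformly random orthonormal vectors $\omega_{e,k}$ for $e\in[m]$ and $0\le k\le K$. Put
$$r=\frac R{\sqrt{2m}},\qquad\zeta=\frac r{16K^{3/2}},\qquad g_0=\min\Big\{\frac G4,\frac{L\zeta}{64}\Big\},$$
and define
$$J(x)=\max\Big\{0,\ \max_{e,\,k\ge1}\big[K^{-1/2}\langle x,\omega_{e,0}\rangle-\langle x,\omega_{e,k}\rangle-k\zeta\big]\Big\},$$
$$\widetilde J(x)=\min_{y\in\mathbb R^d}\Big\{g_0J(y)+\frac L4\|x-y\|^2\Big\}.$$
Since $J$ is $2$-Lipschitz, $\widetilde J$ is $G/2$-Lipschitz and $L/2$-smooth. Its minimizer $y$ satisfies $\|x-y\|\le4g_0/L\le\zeta/16$.

Let $\mathcal C_e=\{x:\langle x,\omega_{e,0}\rangle\ge r\}$. In round $s$ of epoch $e$, use the loss $\widetilde J+c_s\psi_{g,\mathcal C_e}$, with $g$ as in (6). Afterwards use $\widetilde J$. All losses are nonnegative and vanish at the point
$$u=r\sum_e\Big(\omega_{e,0}+K^{-1/2}\sum_{k\ge1}\omega_{e,k}\Big),$$
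which has norm $R$.

*What the learner can discover.* Declare $\omega_{e,0}$ released at the start of epoch $e$. For $k\ge1$, declare $\omega_{e,k}$ released after the $k$th decision of that epoch. Consider an auxiliary run in which each gradient is computed after deleting from $J$ the terms with unreleased vectors.

In this run, every decision depends only on previously released vectors and the learner's randomness. Given these, each other vector is uniform on the unit sphere of a subspace of dimension at least $d-2T$. There are at most $2T^2$ pairs of a decision and a vector, and $R^2/\zeta^2\le512T^3$. Chebyshev's inequality and a union bound therefore show the following for $d\ge CT^5$. With probability at least $1/2$, we have $|\langle x_t,\omega\rangle|\le\zeta/8$ for every $t$ and every $\omega$ unreleased when $x_t$ is chosen.

Work on this event, in round $s$ of epoch $e$. Throughout the ball of radius $\zeta/8$ about $x_t$, the terms of later epochs are negative. On the same ball, the terms $(e,k)$ with $k>s$ are smaller than the term $(e,s)$. Deleting them does not change $\nabla\widetilde J(x_t)$. By induction, the true run coincides with the auxiliary run.

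*Loss.* On this event, either $\operatorname{dist}(x_t,\mathcal C_e)\ge r/4$, or the term $(e,K)$ is at least $r/(2\sqrt K)$ throughout that ball. In the second case, $\widetilde J(x_t)\ge g_0r/(2\sqrt K)$. Together with (5), this gives
$$\mathbb E\,\mathrm{Reg}_T\gtrsim mK\min\{gr,\ Gr/\sqrt K,\ Lr^2/K^2\}.\tag{17}$$

*Parameters.* The sign constructions of Appendix D.1 with $h=1$ give $\gtrsim GR\min\{\sqrt T,1+\sqrt v\}$.

For $\ell\ge1$, take $m=1$ and use the fixed loss $\widetilde J+\psi_{G/2,\mathcal C_1}$ in all rounds. Then $V_T=0$, and (17) holds with $g=G/2$. It gives $\gtrsim GR\min\{\sqrt K,\ell/K\}$. With $K=\min\{T,\lceil\ell^{2/3}\rceil\}$, this is $\gtrsim GR\min\{\sqrt T,\ell^{1/3}\}$.

It remains to treat $Q:=\ell^{3/5}v^{1/5}\ge\max\{1,\sqrt v,\ell^{1/3}\}$. Then $K_*=\ell/Q$ lies in $[1,\ell^{2/3}]$ and satisfies $K_*^{3/2}\sqrt v=Q$. If $K_*>T$, the fixed loss already gives $\gtrsim GR\sqrt T$. Otherwise take $K=\lceil K_*\rceil$ and $m=\lfloor T/K\rfloor$. Then (17) gives
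$$\mathbb E\,\mathrm{Reg}_T\gtrsim GR\min\{K^{3/2}\sqrt v,\sqrt T,\ell/K\}\gtrsim GR\min\{\sqrt T,Q\}.\qquad∎$$

### E.3 Proof of Corollary 5

Use blocks of $2D$ rounds. Run one copy of the algorithm of Appendix E.1 on the odd blocks and another on the even blocks, with all agents playing the same point.

The block loss $F_z$, the sum of $\bar f_t$ over block $z$, is $2DG$-Lipschitz and $2DL$-smooth. Its gradient at the played point is computed over the spanning tree during the next block. The Cauchy–Schwarz inequality gives $\sum_z\operatorname{Lip}(F_z-F_{z-2})^2\le72D^3V$, where the sum is over complete blocks. Theorem 4 therefore applies to each copy with Lipschitz constant $2DG$ and parameters $\ell$ and $18v$. An incomplete last block costs at most $4NGRD$. ∎

## F A DOUBLING TRICK FOR UNKNOWN VARIATION

We use a common restart test, in the spirit of Anonymous (2026, Appendix F). Let $U(v)=\Phi$ for Theorem 1 and $U(v)=\log(2+v)$ for Theorem 2. In both cases, $U$ is continuous and nondecreasing, and $U(2v)\le2U(v)$.

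In stage $e=1,2,\dots$, start Algorithm 1 afresh with
$$v_e=\sup\{v:U(v)\le2^eU(0)\},\qquad V_e=G^2v_e/D .$$
If $v_e=\infty$, use $\Phi=\sqrt n$ and never restart.

Otherwise, begin a test every $2D$ rounds. Let $W_j$ be the sum of $\operatorname{Lip}(f_{t,j}-f_{t-1,j})^2$ so far within the stage. The agents add the integers $\min\{N,\lfloor2W_j/V_e\rfloor\}$ over the tree, and they restart if the total is at least $N$. This needs $O(\log N)$ extra bits per message.

A test that causes no restart certifies $N^{-1}\sum_jW_j<V_e$. So the stage, without its last $4D$ rounds, respects its budget. Those last rounds cost at most $4NGD\bar R$. Stage $e$ therefore has regret $O(2^eU(0))$, in units of $NGRD$ for Theorem 1 and $NG^2D/\alpha$ for Theorem 2.

A restart in stage $e$ certifies $V_T\ge V_e/2$, and hence
$$2^eU(0)=U(v_e)\le2U(DV_T/G^2).$$
Summing the geometric series over stages proves both theorems with $V=V_T$, without advance knowledge of it. ∎
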